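# On the Gap of Scenario-Wise Convexification in Two-Stage Stochastic Covering Programs with General Integer First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexifying each scenario of a two-stage stochastic program separately, while keeping the first stage integral, preserves the optimal value if the first stage is binary or there is one scenario. We determine how much can be lost otherwise. We consider programs with relatively complete recourse, nonnegative first stage data, $p$ integer first stage variables in $\{0,\dots,N\}$, and $S$ scenarios. For nonnegative, nonincreasing recourse functions and unrestricted $p$, the worst ratio of the optimal value to the convexified value is exactly $N(1-(1-1/N)^S)$. For covering second stage programs with $m$ constraints, and $p,N,S\ge2$, $m\ge3$, we show that the worst ratio is within absolute constant factors of
$$\min\Big\{N,\ S,\ \tfrac{\ln m}{\ln\ln m},\ \sqrt{p/\ln p},\ \sqrt{N\,(1+\log_N\min\{p,S\})}\Big\}.$$
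The upper bound allows continuous, integer, binary and semi-continuous second stage variables. The matching examples use only binary ones.

## 1. Introduction

We study the two-stage stochastic program (TSSP)
$$v^*:=\min\{c^Tx+\mathbb E_\omega[Q(\omega,x)]:x\in X\},\qquad X:=\{x\in\mathbb Z^p:0\le x\le U,\ Ax\ge b\},\tag{1}$$
where $\omega$ ranges over a set $\Omega$ of $S$ scenarios and
$$Q(\omega,x):=\min\{g(\omega)^Ty:\ T(\omega)x+W(\omega)y\ge r(\omega),\ y\in\mathcal Y(\omega,x)\}.\tag{2}$$
The matrices $T(\omega)$ and $W(\omega)$ have $m$ rows. We call the TSSP *monotone* if

(i) $A\ge0$, $c\ge0$, $U\in\{0,\dots,N\}^p$, and $X$ is non-empty,

(ii) problem (2) has an optimal solution for all $(\omega,x)\in\Omega\times X$,

(iii) each $Q(\omega,\cdot)$ is nonnegative and nonincreasing on $X$.

This describes a first stage that buys capacities. The main special case is the *two-stage stochastic covering program* (TSS-CP). It satisfies (i) and (ii), has $g(\omega),T(\omega),W(\omega)\ge0$, and has $\mathcal Y(\omega,x)=Y_1(\omega)\times\dots\times Y_q(\omega)$ for sets $Y_j(\omega)\subseteq\mathbb R_+$. Condition (iii) then holds automatically. The sets $Y_j(\omega)$ can express bounds, integrality and semi-continuity.

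Bansal and Mehrotra [4] replace (2) by a linear program whose right-hand side is affine in $x$; see also [3]. Their parametric inequalities, derived by disjunctive programming [2], are valid for the single-scenario set
$$\mathcal P(\omega):=\{(x,y):x\in X,\ y\text{ is feasible for (2)}\}.$$
The most that such inequalities can achieve is described by
$$\hat Q(\omega,x):=\min\{g(\omega)^Ty:(x,y)\in\operatorname{conv}\mathcal P(\omega)\},\qquad \hat v:=\min_{x\in X}\{c^Tx+\mathbb E_\omega[\hat Q(\omega,x)]\}.\tag{3}$$
As in the master problems of [4], the variable $x$ in (3) is still integral. Clearly $\hat v\le v^*$. By Theorem 2 of [4], $\hat Q=Q$ at the vertices of $\operatorname{conv}(X)$, so $\hat v=v^*$ if $N=1$. Equality also holds if $S=1$, which is the setting of Proposition 1 of [4]. We ask how far these two facts extend approximately, that is, how large $v^*/\hat v$ can be.

The existence of a gap is known from the literature on dual decomposition and Lagrangian cuts [5, 6, 15, 16]. It can be removed by binarizing the first stage [16], by cuts that couple the scenarios [15], or by nonlinear cuts [7]. Those methods go beyond relaxation (3), and our examples do not limit them.

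The closest quantitative work is that of Dey, Molinaro and Wang [8]. For two-stage covering mixed integer programs, they prove that all scenario-specific cuts together give a bound within a factor $S$ of the optimum, and that this factor is tight. Their relaxation drops the integrality of $x$. Hence their upper bound carries over to (3), but their tightness result does not automatically do so. For stochastic set cover, the rounding of Shmoys and Swamy [14] loses a factor $O(\ln m)$ against the linear relaxation. Dual decomposition on random binary packing instances is analyzed in [9]. We are not aware of an earlier worst-case analysis of (3) in terms of $N$ or $p$, or of a sharp one in terms of $m$.

We first show that the worst ratio over monotone TSSPs with given $N$ and $S$ is exactly $N(1-(1-1/N)^S)$. This number equals one precisely in the two cases above. Our main result concerns TSS-CPs. Let $\rho(p,N,S,m)$ be the least number such that $v^*\le\rho\,\hat v$ for all TSS-CPs with these parameters. For $p,N,S\ge2$ and $m\ge3$, we prove that $\rho(p,N,S,m)=\Theta(\Phi)$ with absolute constants, where
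$$\Phi:=\min\Big\{N,\ S,\ \frac{\ln m}{\ln\ln m},\ \sqrt{\frac p{\ln p}},\ \sqrt{N\,(1+\log_N\min\{p,S\})}\Big\}.\tag{4}$$
We also obtain the leading constant when only $N$, or only $m$, is restricted.

**Organization of this paper:** Section 2 treats monotone TSSPs. Section 3 recalls two classical results. In Section 4, we prove the upper bounds for TSS-CPs by rounding an optimal solution of (3). In Section 5, we construct two families of TSS-CPs and show that together they match (4). Section 6 concludes.

## 2. Convexifying monotone second stage programs

### 2.1 The convexified bound

The function $\hat Q(\omega,\cdot)$ is the convex envelope of $Q(\omega,\cdot)$ over $X$. Every convex function below $Q(\omega,\cdot)$ on $X$ is therefore below $\hat Q(\omega,\cdot)$. It follows that a master problem built from scenario-wise linear cuts has value at most $\hat v$, whether or not the cuts are aggregated.

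**Example 1.** Let $X=\{0,1,2\}$ and $c=1$. For two equally likely scenarios $\omega\in\{1,2\}$, let
$$Q(\omega,x)=\min\{3y:x+\omega y\ge\omega,\ y\in\{0,1\}\}.$$
The objective values at $x=0,1,2$ are $3$, $5/2$ and $2$, so $v^*=2$. On the other hand, $\hat Q(1,1)=0$ and $\hat Q(2,1)=3/2$, which gives $\hat v=7/4$.

**Remark 1.** On Example 1, Algorithms 1 and 2 of [4] always have lower bound at most $7/4$ and upper bound at least $2$. They do not stop for tolerances below $1/4$. Thus, with several scenarios, Theorems 10 and 11 of that preprint need a hypothesis beyond finiteness of $X$.

We use the following notation in all upper bound proofs. Let $\bar x$ be optimal in (3) and put $\theta_\omega:=\hat Q(\omega,\bar x)$. For each $\omega$ there is a random point $\xi^\omega\in X$ with
$$\mathbb E[\xi^\omega]=\bar x,\qquad \mathbb E[Q(\omega,\xi^\omega)]=\theta_\omega .$$
Put $Z_i^\omega:=\xi_i^\omega/\bar x_i$ if $\bar x_i>0$. If $\bar x_i=0$, then $\xi^\omega_i=0$ and we put $Z_i^\omega:=0$. Because $\bar x$ is integral,
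$$0\le Z_i^\omega\le N,\qquad \mathbb E[Z_i^\omega]\le1.\tag{5}$$
For a vector $u$ of positive integers, define $x[u]$ by $x[u]_i:=\min\{u_i\bar x_i,U_i\}$. Since $\bar x\le x[u]\le U$ and $A\ge0$, we have $x[u]\in X$.

To prove $v^*\le\alpha\hat v$, it suffices to find a possibly random $\hat x\in X$ with
$$\mathbb E[\hat x]\le\alpha\bar x\qquad\text{and}\qquad \mathbb E[Q(\omega,\hat x)]\le\alpha\theta_\omega\quad\text{for all }\omega\in\Omega.\tag{6}$$

### 2.2 Worst-case ratio for monotone TSSPs

The upper bound in the next theorem takes a coordinatewise maximum over the scenarios, as in [8], and then uses the integrality of $\bar x$.

**Theorem 1.** *Let $N,S\ge1$. Every monotone TSSP satisfies*
$$v^*\le N\big(1-(1-1/N)^S\big)\,\hat v .$$
*Equality holds, with $\hat v=1$, for an instance with $p=N^S$ whose second stage has one variable and one disjunction.*

**Proof.** Draw the points $\xi^\omega$ independently, and let $\hat x\in X$ be their coordinatewise maximum. By (iii), $\mathbb E[Q(\omega,\hat x)]\le\theta_\omega$. Numbers $s_\omega\in[0,1]$ satisfy $\max_\omega s_\omega\le1-\prod_\omega(1-s_\omega)$. Therefore
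$$\mathbb E[\hat x_i]\le f(\bar x_i),\qquad\text{where } f(s):=N\big(1-(1-s/N)^S\big).$$
The function $f$ is concave on $[0,N]$, with $f(0)=0$ and $f(1)\ge1$. Since $\bar x_i=0$ or $\bar x_i\ge1$, we get $f(\bar x_i)\le f(1)\bar x_i$. Thus (6) holds with $\alpha=f(1)$.

For equality, index the first stage variables by $i\in\{1,\dots,N\}^S$. Let $X=\{0,\dots,N\}^p$ and $c=\mathbf 1/p$. In each of the equally likely scenarios $\omega=1,\dots,S$, minimize $y\ge0$ subject to
$$(y\ge SN)\ \vee\ \bigvee_{j=1}^N\big(x_i\ge N\text{ for all }i\text{ with }i_\omega=j\big).$$
For fixed $\omega$, consider the $N$ points that equal $N$ on one slab $\{i:i_\omega=j\}$ and zero elsewhere. They have zero recourse cost and average $\mathbf 1$. Hence $\hat v\le1$.

A solution with $y\ge SN$ in some scenario costs at least $N\ge f(1)$. Any other solution has $x_i=N$ on one slab in each of the $S$ directions. These slabs cover a fraction $1-(1-1/N)^S$ of the indices, so the cost is again at least $f(1)$. Thus $f(1)\le v^*\le f(1)\hat v\le f(1)$. ∎

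For general monotone TSSPs, the dependence on $p$ is linear. We record this for comparison with Theorem 6.

**Proposition 1.** *Every monotone TSSP satisfies $v^*\le(p+1)\hat v$. For every $p$ there is one, with suitable $N$ and $S$, such that $\hat v\le1$ and $v^*\ge p-1$.*

**Proof.** Let $\hat x=x[(p+1)\mathbf 1]$. By Markov's inequality and a union bound, $\xi^\omega\le\hat x$ with probability at least $1/(p+1)$. Hence $Q(\omega,\hat x)\le(p+1)\theta_\omega$, and (6) applies.

For the example, let $X=\{0,\dots,p^2+1\}^p$ and $c=\mathbf 1/p$. Take one equally likely scenario for each positive integer vector $d$ with $\sum_id_i\le p^2$. In it, minimize $y\ge0$ subject to $(y\ge pS)\vee\bigvee_i(x_i\ge d_i)$. If $c^Tx\le p-1$, then $d=x+\mathbf 1$ is a scenario and forces $y\ge pS$. So $v^*\ge p-1$.

In every scenario, $\sigma:=\sum_i1/d_i\ge p^2/\sum_id_i\ge1$. Choose the point $d_ie_i$ with probability $1/(\sigma d_i)$, and add $\mathbf 1$ to it with probability $1-1/\sigma$. The result has mean $\mathbf 1$ and zero recourse cost. So $\hat v\le1$. ∎

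## 3. Necessary background on sampling and distinct representatives

We use the following standard forms of the Chernoff–Hoeffding bound and of Hall's theorem.

**Theorem 2** ([11]). *Let $V_1,\dots,V_k$ be independent random variables in $[0,B]$, each with mean at most $\mu$. For all $t>0$,*
$$\Pr\Big[\tfrac1k\textstyle\sum_lV_l\ge t\Big]\le(e\mu/t)^{tk/B}.$$

**Theorem 3** ([10]). *Let $A_1,\dots,A_n$ be finite sets and $h$ a positive integer. If any $s$ of the sets cover at least $sh$ elements, for every $s\le n$, then there are pairwise disjoint subsets $A_j'\subseteq A_j$ of size $h$.*

Several techniques below are also classical. Scaling up the first stage solution appears in [14]. Sparsifying a convex combination by sampling appears in [1], and the tail estimate behind $\ln m/\ln\ln m$ is familiar from randomized rounding [13]. Section 5.1 uses the usual probabilistic construction of expanding set systems [12]. Section 5.2 uses the complete uniform hypergraph, a standard source of covering gaps.

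## 4. Upper bounds for two-stage stochastic covering programs (TSS-CPs)

In a TSS-CP, the recourse decisions for several first stage points can be merged. This lets us trade first stage cost against second stage cost. We write $T_\nu$ and $W_\nu$ for row $\nu$ of $T(\omega)$ and $W(\omega)$.

**Lemma 1.** *In a TSS-CP, fix $\omega$ and let $x,x^1,\dots,x^k\in X$. Suppose that for each row $\nu$ there is an $l$ with $T_\nu x^l\le T_\nu x$. Then*
$$Q(\omega,x)\le\sum_{l=1}^kQ(\omega,x^l).$$
*The hypothesis holds whenever $x$ dominates a convex combination of $x^1,\dots,x^k$.*

**Proof.** Let $y^l$ be optimal for $x^l$, and let $y$ be the coordinatewise maximum of $y^1,\dots,y^k$. Then $y_j\in Y_j(\omega)$ for all $j$, and $g(\omega)^Ty\le\sum_lg(\omega)^Ty^l$. For a row $\nu$ and its index $l$,
$$T_\nu x+W_\nu y\ge T_\nu x^l+W_\nu y^l\ge r_\nu(\omega).$$
So $y$ is feasible for $x$. The last statement follows from $T(\omega)\ge0$. ∎

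### 4.1 Number of second stage constraints

**Theorem 4.** *If $t\ge2$ is an integer with $t^{t-2}\ge m$, then every TSS-CP satisfies $v^*\le t\hat v$.*

**Proof.** Let $\hat x=x[t\mathbf 1]$ and $F:=\{i:t\bar x_i\le U_i\}$. Fix $\omega$ and a row $\nu$. By Markov's inequality,
$$\sum_{i\in F}T_{\nu i}\xi_i^\omega\le t\sum_{i\in F}T_{\nu i}\bar x_i=\sum_{i\in F}T_{\nu i}\hat x_i$$
with probability at least $1-1/t$. For $i\notin F$ we always have $\xi_i^\omega\le U_i=\hat x_i$. Hence $\Pr[T_\nu\xi^\omega>T_\nu\hat x]\le1/t$.

Draw $t-1$ independent copies of $\xi^\omega$. With $x=\hat x$, they violate the hypothesis of Lemma 1 with probability at most $mt^{-(t-1)}\le1/t$. Their total recourse cost is nonnegative and has mean $(t-1)\theta_\omega$. Therefore $(1-1/t)\,Q(\omega,\hat x)\le(t-1)\theta_\omega$, which gives (6) with $\alpha=t$. ∎

### 4.2 Range of the first stage variables

**Theorem 5.** *Let $p,N,S\ge2$, $a:=\lceil\log_N\min\{p,S\}\rceil$ and $k:=\lceil\sqrt{aN}\,\rceil$. Every TSS-CP satisfies $v^*\le(6k+1)\hat v$.*

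**Proof.** For each $\omega$, draw $k$ independent copies of $\xi^\omega$. Let $\bar Z^\omega$ be the average of the corresponding vectors $Z^\omega$. We have $e/(6k)\le(4N)^{-1/2}$ and $6k^2/N\ge6a$. So (5) and Theorem 2 give
$$\Pr[\bar Z_i^\omega>6k]\le\Big(\frac e{6k}\Big)^{6k^2/N}\le(4N)^{-3a}\le\frac1{64\,N\min\{p,S\}}.\tag{7}$$

Suppose first that $p\le S$, and let $\hat x=x[6k\mathbf 1]$. For fixed $\omega$, a union bound over $i$ shows that $\hat x$ dominates the average of the $k$ copies with probability at least $1/2$. Their total recourse cost has mean $k\theta_\omega$. Lemma 1 gives $Q(\omega,\hat x)\le2k\theta_\omega$.

Now suppose that $S<p$. Put $u_i=6k$ if $\bar Z_i^\omega\le6k$ for all $\omega$, and $u_i=N$ otherwise. By (7) and a union bound over $\omega$, we have $\mathbb E[u_i]\le6k+1$. The point $\hat x=x[u]$ dominates the average of the $k$ copies in every scenario. Lemma 1 gives $\mathbb E[Q(\omega,\hat x)]\le k\theta_\omega$.

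In both cases (6) holds with $\alpha=6k+1$. ∎

### 4.3 Number of first stage variables

Here we scale the coordinates of $\bar x$ by independent random factors. Each scenario then uses only those outcomes of $\xi^\omega$ whose large coordinates received large factors. This selection is the source of the logarithmic saving.

**Theorem 6.** *There is an absolute constant $C$ such that every TSS-CP with $p\ge2$ satisfies $v^*\le C\sqrt{p/\ln p}\;\hat v$.*

**Proof.** By Proposition 1, we may assume that $p$ exceeds a suitable absolute constant. Put
$$L:=\tfrac1{32}\log_2p,\qquad k:=\lceil\sqrt{p/L}\,\rceil,\qquad B:=k^2\ge p/L .$$
Let $u_1,\dots,u_p$ be independent positive integers with $\Pr[u_i>j]=2^{-j}$ for $j=0,1,\dots$. Let $\hat x=x[4ku]$. Since $\mathbb E[u_i]=2$, we have $\mathbb E[\hat x]\le8k\bar x$.

Fix $\omega$ and write $\xi,Z,\theta$ for $\xi^\omega,Z^\omega,\theta_\omega$, with $\xi$ independent of $u$. Call an outcome of $\xi$ *typical* if $\sum_iZ_i\le4p$ and $Q(\omega,\xi)\le4\theta$. By Markov's inequality, $\xi$ is typical with probability at least $1/2$.

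*Step 1: a bound valid for every $u$.* The mean of $\xi$, conditioned on being typical, is at most $2\bar x$ and at most $U$. So $\hat x$ dominates it. By Carathéodory's theorem, this mean is a convex combination of at most $p+1$ typical outcomes. Lemma 1 gives
$$Q(\omega,\hat x)\le4(p+1)\theta .\tag{8}$$

*Step 2: most $u$ cover enough outcomes.* Say that $u$ *covers* an outcome if $Z_i\le Bu_i$ for all $i$. Define
$$\varphi(u):=\Pr_\xi[\,\xi\text{ is typical and covered by }u\,].$$
For real $z\ge0$ we have $\Pr[Bu_i\ge z]\ge2^{-z/B}$. A fixed typical outcome is therefore covered with probability at least $2^{-4p/B}\ge2^{-4L}=p^{-1/8}$. Hence $\mathbb E[\varphi(u)]\ge\frac12p^{-1/8}$.

Whether a fixed outcome is covered depends only on those $u_i$ for which $Z_i>B$. For two outcomes, the two covering events are thus independent unless some coordinate exceeds $B$ in both. Let $Z'$ be an independent copy of $Z$. Writing the variance of $\varphi(u)$ as an average of covariances, we obtain
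$$\operatorname{Var}\varphi(u)\le\Pr[\,Z_i>B\text{ and }Z_i'>B\text{ for some }i\,]\le p/B^2\le L^2/p .$$
Chebyshev's inequality now yields
$$\Pr\big[\varphi(u)<\tfrac14p^{-1/8}\big]\le16L^2p^{-3/4}.\tag{9}$$

*Step 3: a better bound for these $u$.* Fix $u$ with $\varphi(u)\ge\frac14p^{-1/8}$, and condition $\xi$ on being typical and covered by $u$. Under this distribution, $Z_i$ lies in $[0,Bu_i]$ and has mean at most $4p^{1/8}$. Draw $k$ independent outcomes from it. We apply Theorem 2 with $t=4ku_i$, so that the exponent is $4$. The average of the $k$ values of $Z_i$ exceeds $4ku_i$ with probability at most
$$(ep^{1/8}/k)^4\le e^4L^2p^{-3/2}.$$
For large $p$ this is less than $1/p$. Hence there are $k$ typical outcomes whose average is dominated by $\hat x$. Lemma 1 gives $Q(\omega,\hat x)\le4k\theta$.

Combining Step 3 with (8) and (9), we get for large $p$
$$\mathbb E[Q(\omega,\hat x)]\le\big(4k+64(p+1)L^2p^{-3/4}\big)\theta\le8k\theta .$$
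Thus (6) holds with $\alpha=8k=O(\sqrt{p/\ln p})$. ∎

## 5. Worst-case TSS-CPs

In both families below, $X=\{0,\dots,N\}^p$ and the scenarios are equally likely. The second stage minimizes $\sum_jy_j$ over binary $y$, so it is a facial disjunctive program. The vector $y=\mathbf 1$ is always feasible, so (ii) holds.

### 5.1 Examples with disjoint blocks

**Theorem 7.** *For every integer $R\ge2$ there is a TSS-CP with*
$$S=R,\qquad N=17R^2,\qquad p=O(R^2\ln R),\qquad m\le p^R,$$
*such that $\hat v\le2$ and $v^*\ge R/2$.*

**Proof.** Let $\beta$ be the least even integer with $2^\beta\ge51R^3$, and let $p:=N\beta$. For each scenario $\omega$ we choose a partition of $\{1,\dots,p\}$ into blocks $A_{\omega1},\dots,A_{\omega N}$ of size $\beta$. We require that
$$\text{for every }s\le R^2,\text{ any }s\text{ of the }RN\text{ blocks cover at least }s\beta/2\text{ elements.}\tag{10}$$

To see that this is possible, choose the partitions independently and uniformly. Fix $s\le R^2$ blocks and reveal their $s\beta$ elements one at a time. Each element is uniform among at least $p-s\beta$ candidates. It therefore repeats an earlier element with conditional probability at most $s\beta/(p-s\beta)\le1/16$. The probability of at least $s\beta/2$ repeats is at most $2^{s\beta}16^{-s\beta/2}=2^{-s\beta}$. Thus (10) fails with probability at most
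$$\sum_{s\ge1}(17R^3\,2^{-\beta})^s\le\sum_{s\ge1}3^{-s}<1 .$$

Fix partitions satisfying (10), and let $c=\mathbf 1/p$. Scenario $\omega$ has variables $y\in\{0,1\}^N$. For each $J\subseteq\{1,\dots,N\}$ with $|J|=R$, and each choice of elements $i_j\in A_{\omega j}$ for $j\in J$, it has the constraint
$$\sum_{j\in J}x_{i_j}+N\sum_{j\notin J}y_j\ge N .\tag{11}$$
The number of constraints is $\binom NR\beta^R\le p^R$.

Let $x^j$ equal $N$ on $A_{\omega j}$ and zero elsewhere. The pair $(x^j,e_j)$ satisfies (11): the first sum equals $N$ if $j\in J$, and the second term equals $N$ otherwise. The points $x^1,\dots,x^N$ have average $\mathbf 1$. Hence $\hat Q(\omega,\mathbf 1)\le1$ and $\hat v\le2$.

Now take any $x\in X$ and let $\Omega':=\{\omega:Q(\omega,x)\le R\}$. For $\omega\in\Omega'$, the support of an optimal $y$ lies in some set $J_\omega$ of size $R$. The constraints (11) for $J_\omega$ give
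$$\sum_{j\in J_\omega}\ \min_{i\in A_{\omega j}}x_i\ge N .$$
At most $R^2$ blocks occur in these sums. By (10) and Theorem 3, they have pairwise disjoint subsets of size $\beta/2$. Summing $x$ over these subsets gives $\sum_ix_i\ge|\Omega'|N\beta/2$, that is, $c^Tx\ge|\Omega'|/2$.

Each scenario outside $\Omega'$ contributes more than $1$ to the expected recourse cost. The objective value of $x$ is therefore at least $|\Omega'|/2+(R-|\Omega'|)\ge R/2$. ∎

### 5.2 Examples with overlapping blocks

Theorem 7 reaches a ratio of order $\sqrt N$ only. To go further, we let each scenario see the first stage through averages over parallel planes in a finite space. For any fixed $x$, almost all scenarios see nearly constant averages.

**Theorem 8.** *Let $a\ge1$ and $1\le\ell<N$ be integers, and let $0<\delta\le1/2$. Let $d$ be the least prime with $d\ge\max\{\binom{aN}a,\ aN^3/(4\delta^2)\}$. There is a TSS-CP with range $N$ and*
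$$p=d^3,\qquad S=d^2,\qquad m\le(eN/\ell)^{a\ell},$$
*such that $v^*>0$ and*
$$v^*\ge\Big(\frac1{a\ell}+\frac1{N/\ell-\delta}\Big)^{-1}\hat v .$$
*For $\delta=1/2$, both $p$ and $S$ are at most $N^{12a}$.*

**Proof.** Index the first stage variables by $i\in\mathbb F_d^3$ and the scenarios by $\omega\in\mathbb F_d^2$. Put
$$h_\omega(i):=\omega_1i_1+\omega_2i_2+i_3,\qquad f_\omega(\sigma;x):=d^{-2}\sum_{i:\,h_\omega(i)=\sigma}x_i\quad(\sigma\in\mathbb F_d).$$
Assign distinct labels $\sigma(K)\in\mathbb F_d$ to the $a$-element subsets $K$ of $\{1,\dots,aN\}$. For each $J\subseteq\{1,\dots,aN\}$ of size $a\ell$, fix a partition of $J$ into $a$-element sets $K_1(J),\dots,K_\ell(J)$.

Scenario $\omega$ has variables $y\in\{0,1\}^{aN}$ and, for each such $J$, the constraint
$$\sum_{l=1}^{\ell}f_\omega\big(\sigma(K_l(J));x\big)+N\sum_{j\notin J}y_j\ge N .\tag{12}$$
There are $\binom{aN}{a\ell}\le(eN/\ell)^{a\ell}$ constraints. Let $c=\gamma\mathbf 1/p$, where $\gamma:=a\ell/(N/\ell-\delta)$.

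*The convexified value.* Fix $\omega$. For $j=1,\dots,aN$, define $x^j$ as follows. If $h_\omega(i)=\sigma(K)$, put $x_i^j=N$ when $j\in K$ and $x_i^j=0$ when $j\notin K$. If $h_\omega(i)$ is not a label, put $x_i^j=1$. Each $K$ contains a fraction $1/N$ of the indices $j$, so the points $x^j$ have average $\mathbf 1$.

The pair $(x^j,e_j)$ satisfies (12). Indeed, if $j\in J$, then $j$ lies in some $K_l(J)$ and the corresponding average equals $N$. If $j\notin J$, the second term equals $N$. Hence $\hat v\le\gamma+1$.

*The optimal value.* Let $x\in X$ and let $\mu$ be the average of its entries. If $\mu>N/\ell-\delta$, then $c^Tx\ge a\ell$. So assume that $\mu\le N/\ell-\delta$.

For $\omega\ne\omega'$, the forms $h_\omega$ and $h_{\omega'}$ are linearly independent. They are therefore independent random variables when $i$ is uniform in $\mathbb F_d^3$. Consequently, the spaces of mean-zero functions of $h_\omega(i)$, one for each $\omega$, are pairwise orthogonal. The projection of $x-\mu\mathbf 1$ onto the space for $\omega$ is the function $i\mapsto f_\omega(h_\omega(i);x)-\mu$. Bessel's inequality gives
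$$\sum_{\omega}\frac1d\sum_{\sigma}\big(f_\omega(\sigma;x)-\mu\big)^2\le\frac1p\sum_i(x_i-\mu)^2\le\frac{N^2}4 .$$
Thus at most $dN^2/(4\delta^2)\le S/(aN)$ scenarios have $f_\omega(\sigma;x)\ge\mu+\delta$ for some $\sigma$.

In every other scenario all the averages are below $N/\ell$, so the first sum in (12) is below $N$ for every $J$. The support of a feasible $y$ then lies in no set of size $a\ell$, and $Q(\omega,x)\ge a\ell+1$. Since $a\ell+1\le aN$,
$$\mathbb E_\omega[Q(\omega,x)]\ge\Big(1-\frac1{aN}\Big)(a\ell+1)\ge a\ell .$$
Hence $v^*\ge a\ell$, and $a\ell/(\gamma+1)$ is the stated factor.

Finally, let $\delta=1/2$. Bertrand's postulate and $N\ge2$ give $d\le2\max\{(eN)^a,aN^3\}\le N^{4a}$. ∎

### 5.3 Matching the upper bounds

The function $\rho$ is nondecreasing in each argument. Indeed, $N$ is only an upper bound on $U$, and we can add variables with $U_i=0$, split scenarios, and repeat constraints.

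**Theorem 9.** *There are absolute constants $C_1,C_2>0$ such that*
$$C_1\Phi\le\rho(p,N,S,m)\le C_2\Phi$$
*for all integers $p,N,S\ge2$ and $m\ge3$, where $\Phi$ is given by (4).*

**Proof.** Theorem 1 gives $\rho\le\min\{N,S\}$. The least $t\ge2$ with $t^{t-2}\ge m$ is $(1+o(1))\ln m/\ln\ln m$, so Theorem 4 gives the third term of (4). Theorems 6 and 5 give the fourth and fifth terms.

For the lower bound, let $\varepsilon>0$ be a sufficiently small absolute constant. Put $R:=\lfloor\varepsilon\Phi\rfloor$ and $M:=\min\{p,S\}$. Since $\rho\ge1$, we may assume that $R\ge2$. Then $\Phi\ge2/\varepsilon$, so $m$ is large and $R\le\ln m$. Also $R\le p$. From (4) we obtain
$$R\le\varepsilon\min\{N,S\},\quad R\ln R\le\varepsilon\ln m,\quad R^2\ln R\le\varepsilon^2p,\quad R^2\le\varepsilon^2N(1+\log_NM).\tag{13}$$
It suffices to find an instance with ratio at least $R/4$ whose parameters do not exceed $p,N,S,m$.

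*Case 1: $M<N^{12}$.* Here (13) gives $R^2\le13\varepsilon^2N$. The instance of Theorem 7 has range $17R^2$, $R$ scenarios, $O(R^2\ln R)$ first stage variables, and $e^{O(R\ln R)}$ constraints per scenario. By (13), all four are within the limits when $\varepsilon$ is small. Its ratio is at least $R/4$.

*Case 2: $M\ge N^{12}$.* Let $a_0:=\lfloor\frac1{12}\log_NM\rfloor\ge1$. Then $1+\log_NM\le25a_0$, so $R^2\le25\varepsilon^2a_0N$. Apply Theorem 8 with $\delta=1/2$ and
$$a:=\min\{a_0,R\},\qquad\ell:=\lceil R/a_0\rceil,\qquad\text{range }N':=R\ell .$$
We have $\ell<N'$ and $R\le a\ell\le2R$. For small $\varepsilon$,
$$N'\le R+R^2/a_0\le(\varepsilon+25\varepsilon^2)N\le N .$$
The numbers of first stage variables and of scenarios are at most $(N')^{12a}\le N^{12a_0}\le M$. The number of constraints is at most $(eR)^{2R}$, which is at most $m$ by (13). The ratio is at least
$$\Big(\frac1R+\frac1{R-1/2}\Big)^{-1}\ge\frac R3 .$$
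This proves the lower bound in both cases. ∎

**Corollary 1.** *Consider the supremum of $v^*/\hat v$ over TSS-CPs when one parameter is fixed and the others are unrestricted.*

*(a) For fixed $N\ge1$, it equals $N$.*

*(b) For fixed $m$, it is $(1+o(1))\ln m/\ln\ln m$ as $m\to\infty$.*

*(c) For fixed $p\ge2$, it is $\Theta(\sqrt{p/\ln p})$.*

**Proof.** The upper bounds are Theorems 1, 4 and 6.

For (a), the case $N=1$ is clear. For $N\ge2$, apply Theorem 8 with $\ell=1$, and let $a\to\infty$ and $\delta\to0$.

For (b), let $a$ be the largest integer with $(e\lceil a\ln a\rceil)^a\le m$. Then $a=(1+o(1))\ln m/\ln\ln m$. Theorem 8 with $\ell=1$, $\delta=1/2$ and $N=\lceil a\ln a\rceil$ gives a ratio of at least $(1-o(1))a$.

For (c), take $N$, $S$ and $m$ large in Theorem 9. ∎

**Remark 2.** Minimizing over $\operatorname{conv}(X)$ in (3) can only lower the value. Our examples therefore also give lower bounds on the gap of dual decomposition [5] and of the scenario-specific closure of [8]. Our upper bound proofs use the integrality of $\bar x$, and we do not claim these bounds for those weaker relaxations.

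## 6. Conclusion

We measured the loss of scenario-wise convexification outside the binary and single-scenario cases. For monotone TSSPs, we found the exact worst ratio as a function of the range $N$ and the number of scenarios $S$. For TSS-CPs, we determined the worst ratio up to absolute constants, jointly in $p$, $N$, $S$ and $m$. Allowing the single additional value $2$ in the first stage can already cost a factor arbitrarily close to two, even with every valid parametric inequality and an exactly solved master problem. On the other hand, the covering structure reduces the worst dependence on $p$ from linear to order $\sqrt{p/\ln p}$. We have not determined the leading constant in this last bound.
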